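# Sharp limits of oblivious compression for quadratic discriminant classification in high intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Palias and Kabán bounded the Bayes error of randomly projected Quadratic Discriminant Analysis (QDA) independently of the ambient dimension. We ask how far such guarantees can be improved by an arbitrary nonlinear code with $e^b$ values that, like a random projection, is oblivious to the orientation of the data. We prove that, in sufficiently large ambient dimension, no such code outperforms $(2+\varepsilon)b$ unquantised Gaussian projections together with the norm of the input, up to an explicit loss factor. This holds for arbitrary covariances, provided that $b$ is large but small relative to the effective rank $r$, the means are small relative to the total variance, and the benchmark's error exponent is small relative to $b$. The constant 2 is optimal. For centred problems whose covariances have unit trace and asymptotically equal Frobenius norms of order $r^{-1/2}$, the least achievable error in this regime is $\Phi(-\sigma/2+o(1+\sigma))$, where $\sigma^2=2b\|\mu_1-\mu_0\|^2+2b^2\|\Sigma_1-\Sigma_0\|_F^2$, whenever $b^3/r^2=o(1+\sigma^2)$. A typical Gaussian projection to $2b$ dimensions has an error of the same form. Each projected coordinate is then worth $1/(2\ln 2)\approx0.72$ bits, whether the classes differ in mean or in covariance.

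**Keywords** Quadratic discriminant analysis · Random projection · Effective rank · Oblivious compression · Lower bounds

## 1 Introduction

A random projection can be drawn before anything is known about the data. Nevertheless, the error of a classifier that works on the projected data is often governed by the intrinsic dimension of the distribution, however large the surrounding space. Palias and Kabán [1] established this for QDA. They gave upper bounds on the Bayes error in $k$ projected dimensions, and asked what can be shown for other methods of dimensionality reduction.

This paper gives a converse. We keep two features of their guarantee for Gaussian projection: the compression is chosen without knowing how the classes are oriented, and it must work in every ambient dimension. We drop linearity. A nonlinear map can store arbitrarily much in one real number, so we measure its size by the number of values it takes.

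There is room for nonlinearity to help. The Bayes rule is quadratic, so one might store quadratic features, hash the input, or select a few features from a huge pool. We show that, when the budget is small relative to the effective rank and under the further conditions of Theorem 1, all such devices obey one limit: $b$ nats are worth at most about $2b$ Gaussian projections and the norm. For classes whose norms have asymptotically the same distribution, in the sense of Assumption A below, a classical code attains the limit. This determines the optimal error when it is of constant order, and the optimal exponent when it vanishes, in the range of budgets given in Theorem 3.

Section 2 defines the problem and discusses earlier work. Section 3 contains the theorems, Section 4 works out two examples, and Section 5 lists what remains open. The supporting lemmas are in Appendix A.

## 2 Background

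### 2.1 The QDA model and oblivious codes

The label $y$ is uniform on $\{0,1\}$. Given $y$, the vector $z\in\mathbb R^n$ has law $\mathcal N(\mu_y,\Sigma_y)$, where $\Sigma_y$ is nonzero and may be singular. The observed vector is $x=Uz\in\mathbb R^d$, where $U\in\mathbb R^{d\times n}$ has orthonormal columns. Changing $d$ or $U$ does not alter the geometry of the problem. As in [1], the classifier knows all the parameters, including $U$. We write

$$
r=\min_y\frac{\operatorname{tr}\Sigma_y}{\lambda_{\max}(\Sigma_y)},\qquad h=\max_y\frac{\|\mu_y\|^2}{\operatorname{tr}\Sigma_y},
$$

so $r$ is the smaller of the two effective ranks.

**Definition 1** (Oblivious code) A *$b$-nat code* on $\mathbb R^d$ is a random measurable map $f:\mathbb R^d\to\{1,\dots,\lfloor e^b\rfloor\}$, independent of $(z,y)$. Let $\operatorname{err}(f,U)$ be the Bayes error of predicting $y$ from $f(Uz)$ when $f$ and $U$ are known. The best dimension-free guarantee is

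$$
\mathcal E_{\rm code}(b)=\sup_{d\ge n}\ \inf_{\text{law of }f}\ \sup_U\ \mathbb E\operatorname{err}(f,U).
$$

The code may depend on $\mu_y$ and $\Sigma_y$, and its running time is unrestricted. Only $U$ is withheld. A code that also knew $U$ could send the Bayes decision in one bit.

Our benchmark is a $k\times d$ matrix $R$ with independent $\mathcal N(0,1)$ entries. Since $RU$ is again such a matrix, we may apply $R$ directly to $z$. Let $\mathcal E_R(k)$ be the Bayes error from $Rz$ for a given $R$, which is the quantity bounded in [1]. Let $\mathcal E^+(k)$ be the Bayes error from $(Rz,\|z\|)$, averaged over $R$. The norm is included because a nonlinear code can compute it without knowing $U$.

### 2.2 Related work

Upper bounds for randomly projected Gaussian classifiers appear in [2] for a common covariance, in [3] for low-rank covariances, and in [1] in general. The survival of covariance differences under linear projections is examined in [4]. These works concern linear maps and do not limit what a nonlinear code can do.

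The closest lower bounds come from communication complexity. In the vector-in-subspace problem, a receiver must decide whether the sender's vector lies in a given half-dimensional subspace of $\mathbb R^n$ or in its orthogonal complement. Raz [5] solved it with $O(\sqrt n)$ bits by sending the index of the best-aligned vector in a random codebook. An explicit error bound for that protocol is given in [10], and it is the code that we use in Section 3.3. A one-way $\Omega(\sqrt n)$ lower bound follows from [6], as explained in [7]. For interactive protocols, Klartag and Regev [8] proved $\Omega(n^{1/3})$, and Wang [9] recently obtained $\Omega(\sqrt n)$. These bounds identify the order of the cost for one geometry at constant error. Ours identify the leading constant, for general means and spectra and also at vanishing error. They are for one-way codes in large ambient dimension, so they do not subsume the bounds for $d=n$.

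The exchange rate of $2\ln2$ real measurements per bit was found earlier for estimating a scalar correlation. Hadar and Shayevitz [11] attained it, and Hadar, Liu, Polyanskiy and Shayevitz [12] proved it optimal using strong data-processing inequalities. Their result concerns mean squared error and is analogous to our mean term. We know of no earlier sharp converse for the covariance term, or for the Bayes error of QDA under arbitrary codes.

Two ideas in our proof have antecedents. Cutting a set into well-behaved pieces by maximising a potential is in the spirit of density-restoring partitions [13] and of Eldan's measure decompositions [14]. Interpolating along rotations of Gaussian space is the Maurey–Pisier method [15].

### 2.3 Our contributions

1. We prove a non-asymptotic lower bound for all oblivious codes in terms of $\mathcal E^+(\lceil(2+\varepsilon)b\rceil)$, under the size conditions of Theorem 1. It holds instance by instance, and it is multiplicative, so it remains informative for small errors.
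2. Under Assumption A and the growth conditions of Theorem 3, we determine $\mathcal E_{\rm code}(b)$ asymptotically. In particular, the factor 2 cannot be reduced.
3. The main tools are a partition of any Gaussian set into pieces that are subgaussian about their centroids (Lemma 3), and a decorrelation inequality for subgaussian densities (Lemma 4). At correlation $\rho$, the latter replaces the exponent $b|\rho|$ given by hypercontractivity with $\sqrt b\,|\rho|+b\rho^2$.

## 3 Results

**Notation 1** We write $\mu=\mu_1-\mu_0$, $\Delta=\Sigma_1-\Sigma_0$ and $\Sigma=(\Sigma_0+\Sigma_1)/2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The standard Gaussian measure is $\gamma$, with the dimension as a subscript when needed, and $\Phi$ is the normal distribution function. Logarithms are natural. Positive constants $c,C$ may change from line to line.

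### 3.1 QDA under arbitrary oblivious codes

**Theorem 1** (Lower bound for all codes) *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ with the following property. Let $k=\lceil(2+\varepsilon)b\rceil$ and $\Lambda=\log(1/\mathcal E^+(k))$, and suppose that*

$$
\max\{1/b,\ h,\ b/r,\ \Lambda/b\}\le 1/C .
$$

*Then*

$$
\mathcal E_{\rm code}(b)\ \ge\ \mathcal E^+(k)\,\max\Big\{1-C\omega^{1/4},\ \frac{e^{-C\omega}}{C}\Big\},
\qquad
\omega=\frac1b+bh^2+\frac{b^3}{r^2}+\frac{b\Lambda}{r}.
$$

Neither the ranks nor the smallest eigenvalues of the covariances enter. If $\omega\to0$, no code improves the benchmark's error by more than a factor $1-o(1)$. If $\Lambda\to\infty$ and $\omega=o(\Lambda)$, no code improves its exponent to first order. The hypothesis on $\Lambda$ excludes very easy problems, such as those in which the norm alone gives error $e^{-b}$.

The proof splits the information in a message into two parts. The centroid of the message's cell provides one vector correlated with $z$, which a random projection can imitate. The remainder is shown to be almost useless.

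**Proof of Theorem 1** Constants depend only on $\varepsilon$. Put

$$
\eta=\varepsilon/20,\qquad K=2+2/\eta,\qquad b_1=(1+\eta)^2b,\qquad t=(1+\eta)\sqrt{2b_1},
$$

and write $s=\|z\|$ and $u=z/s$. Define the *probe*

$$
g=\tau u+(I-uu^T)N, \tag{1}
$$

where $\tau$ is uniform on $[t,t+1]$, $N\sim\gamma_n$, and $\tau$, $N$, $(z,y)$ are independent. Let $p_y(s)$ be the density of $s$ in class $y$. Let $p_y(s,g)$ be the density of $(s,g)$ with respect to $ds\,d\gamma_n$. The Bayes error from $(s,g)$ is

$$
\mathcal E_{\rm pr}=\tfrac12\int\min_yp_y(s,g)\,ds\,d\gamma_n(g).
$$

*Step 1: random projection simulates the probe.* From $(Rz,s)$ we obtain $Ru$, which is standard Gaussian and independent of $(z,y)$. If $\|Ru\|\ge t+1$, draw $\tau$ and choose a unit vector $w=w(Ru,\tau)\in\mathbb R^k$ with $\langle w,Ru\rangle=\tau$. Given $z$, the matrix $R(I-uu^T)$ is independent of $Ru$, so $R^Tw$ has the law (1).

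For large $b$ we have $(t+1)^2\le(2+\varepsilon/2)b$. By the chi-squared lower tail bound, the simulation fails with probability at most $e^{-cb}$. Thus $\mathcal E^+(k)\le\mathcal E_{\rm pr}+e^{-cb}$, and the hypothesis on $\Lambda$ gives

$$
\mathcal E_{\rm pr}\ge(1-e^{-cb/2})\,\mathcal E^+(k). \tag{2}
$$

*Step 2: cutting the cells of the code.* The supremum over $U$ is at least the average over a uniformly random $U$, so it suffices to treat deterministic $f$. By Lemma 2, letting $d\to\infty$, it suffices to bound the Bayes error from $(G,f(sGu/\|Gu\|))$ uniformly in $d$ and $f$, where $G$ is a standard Gaussian $d\times n$ matrix. Revealing $s$ can only reduce this error. It then becomes

$$
\frac12\int\sum_m\mathbb E_G\min_y\Big\{p_y(s)\,\mathbb E\big[1_{A_{s,m}}(Gu)\mid y,s,G\big]\Big\}\,ds, \tag{3}
$$

where $A_{s,m}=\{x:f(sx/\|x\|)=m\}$.

Fix $s$. From each cell $A_{s,m}$, repeatedly remove the piece supplied by Lemma 3, until what remains has measure less than $e^{-(1+\eta)b}$. Since $K/(K-2)=1+\eta$, every piece has measure at least $e^{-b_1}$, and its centroid $a$ satisfies $\|a\|^2\le2b_1$. The remainders have total measure at most $e^{-\eta b}$.

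Write $a=\|a\|\hat a$ with $\hat a$ a unit vector, and delete from the piece all points with $|\langle x,\hat a\rangle|>2\sqrt{b_1}$. This removes at most a fraction $2e^{-b_1}$ of it. The trimmed pieces therefore have total measure at least $1-e^{-cb}$. Each has a normalised indicator $F\le2e^{b_1}$ such that, for $x\sim F\gamma$,

$$
\Pr\{\langle\theta,x-a\rangle\ge v\}\le2e^{1-v^2/K}\qquad(\|\theta\|=1,\ v\ge0). \tag{4}
$$

The minimum is superadditive. Hence the sum in (3) is at least the sum over trimmed pieces, weighted by their measures, of

$$
J_s(F)=\mathbb E_G\min_y\big\{p_y(s)\,\mathbb E[F(Gu)\mid y,s,G]\big\}.
$$

*Step 3: separating the centroid from the remainder.* The function $G\mapsto F(Gu)$ is the density, relative to the standard Gaussian law, of

$$
xu^T+N'(I-uu^T), \tag{5}
$$

where $x\sim F\gamma$ and $N'$ is an independent standard Gaussian matrix.

Set $\alpha=\|a\|/t\le1/(1+\eta)$ and $\beta=\sqrt{1-\alpha^2}\ge c$. With $x$ and $N'$ independent of the variables in (1), define

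$$
w=(I-\hat a\hat a^T)x+\frac{\langle x,\hat a\rangle-\alpha\tau}{\beta}\,\hat a,\qquad G'=wu^T+N'(I-uu^T).
$$

The matrix

$$
(I-\hat a\hat a^T)G'+\hat a\,(\alpha g^T+\beta\hat a^TG')
$$

maps $u$ to $x$. On $u^\perp$ it is standard Gaussian and independent of $x$. It therefore has the law (5). It is computed from $(g,G')$ without knowledge of $u$ or $y$, so observing $(g,G')$ is at least as informative as observing (5).

Let $F_\tau$ be the density of $w$ given $\tau$, relative to $\gamma_d$. A change of variables and the trimming give

$$
F_\tau(w)=\beta F(x)\,e^{(\langle w,\hat a\rangle^2-\langle x,\hat a\rangle^2)/2}\le e^{Cb}.
$$

Since $\alpha t=\|a\|$, we also have

$$
w=\big(I+(\beta^{-1}-1)\hat a\hat a^T\big)(x-a)-\frac\alpha\beta(\tau-t)\hat a .
$$

By (4), each $F_\tau$ is $L$-regular in the sense of Definition 2, for some $L=L(\varepsilon)$.

Let $\pi_y$ be the law of $u$ given $(y,s,g)$. Since $\tau=\langle g,u\rangle$, the conditional density of $G'$ given $(y,s,g)$ is

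$$
X_y(G')=\mathbb E_{u\sim\pi_y}F_{\langle g,u\rangle}(G'u).
$$

With $C_1$ from Lemma 5, put

$$
M_y(s,g)=\mathbb E_{\pi_y\otimes\pi_y}e^{C_1b\langle u,u'\rangle^2},\qquad \ell(s,g)=\log(M_0M_1).
$$

That lemma gives $\mathbb E\min(X_0,X_1)\ge\Psi(\ell)$, where

$$
\Psi(\ell)=\max\big\{1-C\ell^{1/4},\ C^{-1}e^{-C\ell}1_{\{\ell\le cb\}}\big\}.
$$

Consequently

$$
J_s(F)\ge\int\min_yp_y(s,g)\,\Psi(\ell(s,g))\,d\gamma_n(g).
$$

The right-hand side does not depend on the piece, the code or $d$. In particular, the pieces need not be chosen measurably in $s$. Let $Q$ be the probability law with density $\min_yp_y(s,g)/(2\mathcal E_{\rm pr})$. We have shown that

$$
\mathcal E_{\rm code}(b)\ge(1-e^{-cb})\,\mathcal E_{\rm pr}\,\mathbb E_Q\Psi(\ell). \tag{6}
$$

*Step 4: averaging the loss.* The density of $\tau$ relative to $\gamma_1$ is at most $e^{Cb}$, so Lemma 6 applies with $B=Cb$. With $c_2$ from that lemma, let $q=c_2r/(C_1b)\ge1$. The density of $Q$ is at most $p_y/(2\mathcal E_{\rm pr})$. Writing $\mathbb E_y$ for expectation in class $y$, Jensen's inequality, Lemma 6 and (2) give

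$$
\mathbb E_Q\log M_y\le\frac1q\log\frac{\mathbb E_yM_y^q}{2\mathcal E_{\rm pr}}
\le\frac{Cb}{r}\Big(1+rh^2+\frac{b^2}{r}+\Lambda\Big)\le C\omega .
$$

The last step uses $\Lambda\ge\log2$. Thus $\mathbb E_Q\ell\le C\omega$, and Jensen's inequality yields $\mathbb E_Q\Psi(\ell)\ge1-C\omega^{1/4}$.

By Markov's inequality, $\ell\le2C\omega$ with $Q$-probability at least $1/2$. The hypotheses make $\omega/b$ as small as required, so also $\mathbb E_Q\Psi(\ell)\ge C^{-1}e^{-C\omega}$. Substituting these bounds and (2) into (6) completes the proof. ∎

### 3.2 QDA under Gaussian random projection

To make Theorem 1 explicit, we evaluate the benchmark for sequences of problems in which the norm does not separate the classes.

**Assumption A** We have $\mu_0=-\mu_1$ and $\operatorname{tr}\Sigma_0=\operatorname{tr}\Sigma_1=1$. Along the sequence, $\|\mu\|\to0$, $r\to\infty$, and $r\|\Sigma_0\|_F^2$ and $r\|\Sigma_1\|_F^2$ converge to the same limit $\kappa>0$.

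Once the traces are equal, their value is a normalisation. The assumption places no restriction on the eigenvectors or on the small eigenvalues. Define

$$
\sigma(k)^2=k\|\mu\|^2+\tfrac12k^2\|\Delta\|_F^2 .
$$

An error of the form $\Phi(-\sigma/2+o(1+\sigma))$ equals $\Phi(-\sigma/2)+o(1)$ when $\sigma$ is bounded, and $e^{-(1+o(1))\sigma^2/8}$ when $\sigma\to\infty$. Conversely, by passing to subsequences, it suffices to verify these two cases.

**Theorem 2** (The benchmark) *Suppose that Assumption A holds, $k\to\infty$ and $k/r\to0$. With $\sigma=\sigma(k)$,*

$$
\mathcal E_R(k)=\Phi\big(-\sigma/2+o_P(1+\sigma)\big)
\qquad\text{and}\qquad
\mathcal E^+(k)\ge\Phi\big(-\sigma/2-o(1+\sigma)\big).
$$

The first formula is a routine calculation. The second says that the norm adds nothing at this precision. For equal unit traces, the bound in Theorem 2 of [1] is never below $e^{-k\|\mu\|^2/8}$, which corresponds to the first term of $\sigma^2/8$.

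**Proof of Theorem 2** Since $\|\Delta\|_F^2\le2/r$, we have $1+\sigma^2=o(k)$.

Let $W_y=R\Sigma_yR^T$. By Lemma 4 of [1], which is taken from [2], the square roots of its eigenvalues lie within $\sqrt{k/r}+v$ of 1 with probability at least $1-2e^{-rv^2/2}$. So $\|W_y-I\|\to0$ in probability. Also $\|R\mu\|^2=(1+o_P(1))k\|\mu\|^2$.

In terms of the rows $R_i$,

$$
\|W_1-W_0\|_F^2=\sum_{i,j}(R_i^T\Delta R_j)^2 .
$$

As $\operatorname{tr}\Delta=0$, this sum has mean $k(k+1)\|\Delta\|_F^2$. Its variance is $O(k^3\|\Delta\|_F^4)$, because terms with disjoint indices are independent and each term has second moment $O(\|\Delta\|_F^4)$. We may therefore fix $R$ in an event of probability $1-o(1)$ on which $\|W_y-I\|=o(1)$ and

$$
\|R\mu\|^2+\tfrac12\|W_1-W_0\|_F^2=(1+o(1))\sigma^2 .
$$

In class $y$, the log-likelihood ratio in favour of the other class is $V-D$. Here $D=(1+o(1))\sigma^2/2$ is the Kullback–Leibler divergence, and $V$ is as in Lemma 1 with

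$$
A=\tfrac12\big(I-W_y^{1/2}W_{1-y}^{-1}W_y^{1/2}\big),\qquad l=\pm W_y^{1/2}W_{1-y}^{-1}R\mu .
$$

Thus $\|A\|\to0$ and $\operatorname{Var}V=(1+o(1))\sigma^2$. Lemma 1(d) gives the first claim. If $\sigma\to0$, use Pinsker's inequality instead.

For the second claim, choose $j\le k$ such that $1+\sigma^2=o(j)$ and $j(\|\mu\|^2+k/r)=o(1+\sigma^2)$. In class $y$, write $z=\mu_y+\Sigma_y^{1/2}\xi$ with $\xi\sim\gamma_n$. Let $\Pi$ be the projector onto the row space of $R\Sigma_y^{1/2}$. Given $Rz=w$, the law of $z$ is $\mathcal N(m,S)$, where

$$
m=\mu_y+\Sigma_y^{1/2}\Pi\xi,\qquad S=\Sigma_y^{1/2}(I-\Pi)\Sigma_y^{1/2}.
$$

The conditional mean of $\|z\|^2$ is $\|m\|^2+\operatorname{tr}S$. This is a quadratic polynomial in $\xi$ with mean $1+\|\mu\|^2/4$, variance $O(\|\mu\|^2/r+k/r^2)$, and quadratic part of norm at most $1/r$. By Lemma 1(b), outside a set of $w$ of probability at most $2e^{-j}$ in class $y$,

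$$
\|m\|^2+\operatorname{tr}S=1+\|\mu\|^2/4+o\big((1+\sigma)/\sqrt r\big). \tag{7}
$$

Discard both exceptional sets. This reduces the integral of the minimum of the two densities of $w$ by at most $4e^{-j}$, which is negligible.

For each remaining $w$, let $q_0,q_1$ be the conditional densities of $\|z\|^2$. It suffices to show, uniformly in $w$, that $\int\min(q_0,q_1)$ is $1-o(1)$ for bounded $\sigma$, and $e^{-o(\sigma^2)}$ for $\sigma\to\infty$.

We have $\operatorname{tr}(\Sigma_y-S)\le k/r$ and $\|\Sigma_y-S\|_F\le\sqrt k/r$. By (7), $\|m\|=o(1)$. Hence the variance of $q_y$ is

$$
2\|S\|_F^2+4m^TSm=(2\kappa+o(1))/r,
$$

and by Lemma 1(c), $q_y$ is within $o(1)$ of a normal law in total variation. Together with (7), this settles the case of bounded $\sigma$.

If $\sigma\to\infty$, tilt the class-1 conditional law by $e^{\lambda\|z\|^2}$. This multiplies $m$ and $S$ by $(I-2\lambda S)^{-1}$, which is $I+o(1)$ uniformly for $|\lambda|\le\sigma\sqrt r$. In that range the variance and the normal approximation are unchanged to first order.

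The derivative of the tilted mean in $\lambda$ is the tilted variance. So some $\lambda=o(\sigma\sqrt r)$ gives a density $\tilde q$ with the same mean as $q_0$. It satisfies

$$
d_{TV}(\tilde q,q_0)=o(1),\qquad D:=\mathrm{KL}(\tilde q\|q_1)=O(\lambda^2/r)=o(\sigma^2).
$$

Let $E=\{q_1\le q_0\}$. Either $q_0(E^c)\ge1/4$, or $\tilde q(E)\ge1/2$. In the second case, data processing gives $q_1(E)\ge e^{-2D}/4$. In both cases $\int\min(q_0,q_1)=q_0(E^c)+q_1(E)\ge e^{-o(\sigma^2)}$. ∎

### 3.3 QDA under an optimal oblivious code

The *codebook code* of Raz [5] draws $\lfloor e^b\rfloor$ independent vectors $c_i\sim\gamma_d$ and sets $f(x)=\arg\max_i\langle c_i,x\rangle$. It uses none of the model parameters.

**Theorem 3** (The optimal error) *Suppose that Assumption A holds, $b\to\infty$ and $b/r\to0$. Put*

$$
\sigma^2=\sigma(2b)^2=2b\|\mu_1-\mu_0\|^2+2b^2\|\Sigma_1-\Sigma_0\|_F^2,
$$

*and assume that $b^3/r^2=o(1+\sigma^2)$. Then*

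$$
\mathcal E_{\rm code}(b)=\Phi\big(-\sigma/2+o(1+\sigma)\big).
$$

*The codebook code attains this error for every $d$ and $U$.*

The condition on $b^3/r^2$ is automatic if $b=o(r^{2/3})$. It also holds for every $b=o(r)$ if $\|\Delta\|_F$ is comparable to $\|\Sigma\|_F$.

Comparison with Theorem 2 shows that $b$ nats and $2b$ projections are equivalent. In particular, the factor 2 in Theorem 1 cannot be reduced. A bit can be worth more than a real coordinate because the code selects from exponentially many inner products.

**Proof of Theorem 3** *Lower bound.* Fix $\varepsilon$ and let $k=\lceil(2+\varepsilon)b\rceil$. Eventually $\sigma(k)\le(1+\varepsilon)\sigma$. Theorem 2 gives $\Lambda=O(1+\sigma^2)=o(b)$, so Theorem 1 applies. Since $bh^2\le\sigma^2\|\mu\|^2$, we have $\omega=o(1+\sigma^2)$.

The loss factor is therefore $1-o(1)$ for bounded $\sigma$, and $e^{-o(\sigma^2)}$ for $\sigma\to\infty$. Hence

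$$
\mathcal E_{\rm code}(b)\ge\Phi\big(-(1+\varepsilon)\sigma/2-o(1+\sigma)\big),
$$

and we let $\varepsilon\downarrow0$.

*Upper bound.* If $\sigma\to0$, the trivial bound $1/2$ suffices. So suppose that $\sigma$ stays away from zero.

Now put $t=\sqrt{2b}$. The classifier can compute $g=U^Tc_{f(x)}$. This vector has the form (1), with $\tau$ now the maximum of $\lfloor e^b\rfloor$ standard normal variables. Thus

$$
g=g_0+\zeta z,\qquad g_0=N+tz,\qquad \zeta=\frac{\tau-\langle N,u\rangle}{\|z\|}-t .
$$

Predict class 1 when

$$
T(g)=t\langle\mu,g\rangle+\tfrac{t^2}2\big(g^T\Delta g-t^2\operatorname{tr}(\Delta\Sigma)\big)>0 .
$$

In class $y$ we have $g_0\sim\mathcal N(t\mu_y,I+t^2\Sigma_y)$, and both $t^2\|\Sigma_y\|$ and $t^2\|\Delta\|$ are at most $2b/r\to0$. Using $\operatorname{tr}\Delta=0$, we find that $T(g_0)$ has mean $(2y-1)\sigma^2/2+o(\sigma^2)$, variance $(1+o(1))\sigma^2$, and quadratic part of vanishing operator norm. By Lemma 1(d), it remains to show that $T(g)-T(g_0)=o(\sigma^2)$ outside an event of negligible probability.

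Let

$$
\delta=\|\mu\|+\sqrt{b/r}+\frac{b^{3/2}}{r(1+\sigma)}\to0,
$$

and choose $j\le b$ with $1+\sigma^2=o(j)$ and $\delta j=o(\sigma^2)$. A union bound gives $\Pr\{\tau>t+\sqrt{2j}\}\le e^{-j}$. For large $b$,

$$
\Pr\{\tau<t-1\}\le\exp\big(-\lfloor e^b\rfloor\Phi(1-t)\big)\le\exp(-ce^t/t)\le e^{-j}.
$$

By Lemma 1(b) and normal tail bounds, the following also hold with probability at least $1-Ce^{-j}$:

$$
\big|\|z\|^2-1\big|\le\|\mu\|^2+C\sqrt{j/r},\qquad |\langle N,u\rangle|\le C\sqrt j,
$$

$$
|\langle\mu,z\rangle|\le\|\mu\|^2+C\|\mu\|\sqrt{j/r},\qquad |z^T\Delta N|\le C\sqrt j/r .
$$

Since $t\|\mu\|\le\sigma\le\sqrt j$, these imply $|\zeta|\le C\sqrt j$. They also imply $|z^T\Delta z|\le C/r$. Therefore

$$
|T(g)-T(g_0)|=|\zeta|\,\big|t\langle\mu,z\rangle+t^2z^T\Delta N+t^2(t+\zeta/2)z^T\Delta z\big|\le C\delta j=o(\sigma^2).
$$

Finally, $e^{-j}=o(\Phi(-\sigma/2))$, so the exceptional events are negligible. ∎

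## 4 Worked examples

Fix a target error $p\in(0,1/2)$ and let $q=\Phi^{-1}(1-p)$.

**Classes that differ only in mean.** Let $\Sigma_0=\Sigma_1$ under Assumption A, with $\|\mu\|^{-2}=o(r^{2/3})$. A Gaussian projection reaches error $p$ at $k=(4+o(1))q^2/\|\mu\|^2$. By Theorem 3, the least budget for an oblivious code is

$$
b=(2+o(1))\,q^2/\|\mu\|^2 .
$$

Thus the dependence on $\|\mu\|^2/\operatorname{tr}\Sigma$ in [1] is forced on every oblivious code. This is so even when $\mu$ lies in the kernel of $\Sigma$, where the uncompressed Bayes error is zero.

**Classes that differ only in orientation.** Let $\mu_y=0$ and $\Sigma_y=P_y/r$, where $P_0$ and $P_1$ project onto orthogonal subspaces of dimension $r$. Here the bound in Theorem 2 of [1] is at least 1. Assumption A holds with $\kappa=1$, and $\sigma(2b)=2b/\sqrt r$. For all $b\to\infty$ with $b=o(r)$,

$$
\mathcal E_{\rm code}(b)=\Phi\Big(-(1+o(1))\frac b{\sqrt r}+o(1)\Big).
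$$

Error $p$ therefore costs $(q+o(1))\sqrt r$ nats, or $(2q+o(1))\sqrt r$ Gaussian projections. For $\sqrt r\ll b\ll r$, the optimal error exponent is $(1+o(1))b^2/(2r)$.

## 5 Conclusions

Under the conditions of Theorem 3, a nonlinear oblivious code can match QDA in $k$ randomly projected dimensions with about $k/(2\ln2)$ bits. It cannot improve on the resulting error or exponent with that budget, in the sense of Definition 1. Theorem 1 extends the converse to general covariances.

Three questions remain open. First, our lower bound lets the ambient dimension grow, and we have not shown that the same constant holds when $d=n$. Second, we have not determined the optimal error when $b^3/r^2$ is comparable to $1+\sigma^2$ or larger, or when $b$ is of order $r$. Third, the codebook code takes time exponential in $b$, and we do not know whether an efficient code attains the same rate.

## Appendix A: Supplementary lemmas

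Lemma 1 collects standard facts. We also use the elementary *level-one inequality*: a law with density at most $e^B$ relative to $\gamma$ has a mean $a$ with $\|a\|^2\le2B$. Indeed, $e^{\|a\|^2}\le\mathbb Ee^{\langle a,x\rangle}\le e^{B+\|a\|^2/2}$.

**Lemma 1** (Gaussian quadratic polynomials) *Let $V=\langle l,\xi\rangle+\xi^TA\xi-\operatorname{tr}A$, where $\xi\sim\gamma$ and $A$ is symmetric. Let $v^2=\operatorname{Var}V=\|l\|^2+2\|A\|_F^2$.*

*(a) If $|\lambda|\|A\|\le1/4$, then $\log\mathbb Ee^{\lambda V}=\frac12\lambda^2v^2(1+O(|\lambda|\|A\|))$.*

*(b) For $j>0$, $\Pr\{|V|>C(v\sqrt j+\|A\|j)\}\le2e^{-j}$.*

*(c) $d_{TV}(V,\mathcal N(0,v^2))\le C\|A\|/v$.*

*(d) If $\|A\|\to0$, $v=(1+o(1))\sigma$ and $\sigma$ stays away from zero, then $\Pr\{V>\sigma^2/2+o(\sigma^2)\}=\Phi(-\sigma/2+o(\sigma))$.*

**Proof** Diagonalising $A$ gives (a), and Chernoff's bound gives (b). Chatterjee's inequality [16, Theorem 2.2] bounds the distance in (c) by

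$$
2\sqrt5\,(\mathbb E\|\nabla V\|^4)^{1/4}(\mathbb E\|\nabla^2V\|^4)^{1/4}/v^2 .
$$

Here $\nabla V=l+2A\xi$ and $\nabla^2V=2A$, which gives (c). For bounded $\sigma$, (d) follows from (c). For $\sigma\to\infty$, (a) and the Gärtner–Ellis theorem [17] give a large deviation principle for $V/\sigma^2$ with speed $\sigma^2$ and rate $x^2/2$. ∎

**Lemma 2** (From isometries to Gaussian matrices) *Fix $b$ and a problem with $r\ge2$. Let $U$ be uniformly random, and let $G$ be a standard Gaussian $d\times n$ matrix. As $d\to\infty$, the Bayes errors from $(U,f(sUu))$ and from $(G,f(sGu/\|Gu\|))$ differ by $o(1)$, uniformly over deterministic $b$-nat codes $f$.*

**Proof** Write $G=US$, where $S=(G^TG)^{1/2}$ is independent of $U$. Then $Gu/\|Gu\|=U\tilde u$ with $\tilde u=Su/\|Su\|$, and $\tilde u-u\to0$ in probability.

For each message $m$ and class $y$, let $D$ be the difference between the probabilities of $f(sUu)=m$ and of $f(sU\tilde u)=m$, given $(U,S,y)$. The number of messages is fixed, so it suffices to prove that $\mathbb ED^2\to0$ uniformly.

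Let $u,u'$ be independent draws given $(y,s)$. Let $\psi_s(\rho)$ be the probability that both members of a uniformly rotated pair of unit vectors with inner product $\rho$ lie in $\{\theta:f(s\theta)=m\}$. By Jensen's inequality,

$$
\mathbb ED^2\le\mathbb E\big[\psi_s(\langle u,u'\rangle)-2\psi_s(\langle u,\tilde u'\rangle)+\psi_s(\langle\tilde u,\tilde u'\rangle)\big]. \tag{8}
$$

The expansion in spherical harmonics and Laplace's formula for the Gegenbauer polynomials [18] give

$$
\psi_s(\rho)=\sum_{j\ge0}w_j\,\mathbb E\big(\rho+\mathrm i\beta\sqrt{1-\rho^2}\big)^j,\qquad w_j\ge0,\quad\sum_jw_j\le1,
$$

where $\beta$ is a coordinate of a uniform point on $S^{d-2}$.

For $|\beta|\le1/2$ and $\rho$ in a compact subinterval of $(-1,1)$, the base has modulus bounded away from 1. Its powers are then Lipschitz in $\rho$, uniformly in $j$. Moreover, $\Pr\{|\beta|>1/2\}=O(1/d)$. On such an interval, $\psi_s$ is thus within $O(1/d)$ of a function whose Lipschitz constant is independent of $d$, $f$ and $s$.

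Finally, $\operatorname{rank}\Sigma_y\ge2$, so the law of $u$ given $s$ has no atoms and $|\langle u,u'\rangle|<1$ almost surely. As $0\le\psi_s\le1$, the right-hand side of (8) tends to zero uniformly. ∎

**Lemma 3** (Subgaussian pieces) *Let $K>2$ and $\gamma(A)>0$. There is $B\subseteq A$ with*

$$
\log\frac1{\gamma(B)}\le\frac K{K-2}\log\frac1{\gamma(A)}
$$

*such that, if $x\sim\gamma(\cdot\mid B)$ and $a=\mathbb Ex$, then $\Pr\{\langle\theta,x-a\rangle\ge v\}\le e^{1-v^2/K}$ for all unit vectors $\theta$ and all $v\ge0$.*

**Proof** Among subsets $B\subseteq A$ of positive measure, with centroid $a_B$, maximise

$$
J(B)=\|a_B\|^2-K\log(1/\gamma(B)).
$$

The level-one inequality gives $J(B)\le-(K-2)\log(1/\gamma(B))$. By Lyapunov's theorem [19, Theorem 5.5], the range of the atomless vector measure $B\mapsto(\gamma(B),\int_Bx\,d\gamma)$ is compact. Hence a maximiser $B$ exists. The inequality $J(B)\ge J(A)\ge-K\log(1/\gamma(A))$ gives the first claim.

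Let $B'\subset B$ have relative measure $p\in(0,1)$ and centroid $a+w$. Then $B\setminus B'$ has centroid $a-pw/(1-p)$. Comparing $B$ with these two subsets gives

$$
2\langle a,w\rangle+\|w\|^2\le K\log\frac1p,\qquad
-\frac{2p}{1-p}\langle a,w\rangle\le K\log\frac1{1-p}\le\frac{Kp}{1-p}.
$$

Thus $\|w\|^2\le K(1+\log(1/p))$. For $v>0$, apply this to $B'=B\cap\{\langle\theta,x-a\rangle\ge v\}$, for which $\|w\|\ge v$. ∎

**Definition 2** (Regular density) Let $b\ge1$ and $L\ge3$. A probability density $F$ relative to $\gamma_d$ is *$L$-regular* if $F\le e^{Lb}$ and $\int e^{\langle\theta,x\rangle^2/L}F\,d\gamma\le2$ for every unit vector $\theta$.

The constant function 1 is $L$-regular. In the next two lemmas, constants depend only on $L$.

**Lemma 4** (Decorrelation) *Let $F_1,F_2,F_3$ be $L$-regular. Let $w_1,w_2,w_3\sim\gamma_d$ be jointly Gaussian with $\operatorname{Cov}(w_i,w_j)=\rho_{ij}I$, and put $\rho=\max_{i\ne j}|\rho_{ij}|$. Then*

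$$
\mathbb E\prod_iF_i(w_i)\le e^{C_0(\sqrt b\rho+b\rho^2)}.
$$

*If $\rho\le1/C_0$, the expectation is also at least $e^{-C_0(\sqrt b\rho+b\rho^2)}$.*

**Proof** For $\rho$ above any fixed constant, the upper bound follows from $F_i\le e^{Lb}$. So assume that $\rho$ is small. Replacing $F_i$ by $(1-\delta)F_i+\delta$, and letting $\delta\downarrow0$ at the end, we may assume that each $F_i$ is bounded away from zero.

*Smoothing.* Let $H_i(x)=\mathbb EF_i((x+N)/\sqrt2)$ with $N\sim\gamma$. This is the density of $(w+N)/\sqrt2$ for $w\sim F_i\gamma$. Hence $\int e^{\langle\theta,x\rangle^2/(2L)}H_i\,d\gamma\le2$ for unit $\theta$.

Put $v_i=\nabla\log H_i$. Since $\nabla H_i(x)=\mathbb E[NF_i((x+N)/\sqrt2)]$, the vector $v_i(x)$ is the mean of a law with density at most $e^{Lb}/H_i(x)$. By the level-one inequality,

$$
\int e^{\|v_i\|^2/2}H_i\,d\gamma\le e^{Lb}.
$$

Let $P=\bigotimes_iH_i\gamma$, a law on triples $x=(x_1,x_2,x_3)$. Let $i\ne j$, $0<\lambda\le1/(2L)$ and $q=b^{-1/2}+\lambda L$. With $\theta$ the direction of $v_i(x_i)$,

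$$
|\langle v_i(x_i),x_j\rangle|\le\frac q2\|v_i(x_i)\|^2+\frac1{2q}\langle\theta,x_j\rangle^2 .
$$

Both $\lambda q$ and $\lambda L/q$ are at most 1. Integrating first over $x_j$ and using Jensen's inequality twice,

$$
\mathbb E_Pe^{\lambda|\langle v_i(x_i),x_j\rangle|}\le2^{\lambda L/q}e^{\lambda qLb}\le e^{2L\lambda\sqrt b+L^2\lambda^2b}. \tag{9}
$$

*Small rotations.* For a skew-symmetric $3\times3$ matrix $Z$, the rotation $e^Z$ acts on triples and preserves $\gamma^{\otimes3}$. Define

$$
D_i^Z(x)=\log H_i((e^Zx)_i)-\log H_i(x_i),\qquad \mathcal A=\sup\mathbb E_Pe^{\pm6D_i^Z}.
$$

The supremum is over $i$, both signs, and all $Z$ whose entries are at most $7\rho$ in absolute value. It is finite because each $\log H_i$ is bounded.

We have $D_i^Z(x)=\int_0^1S(e^{\phi Z}x)\,d\phi$, where $S(x)=\sum_{j\ne i}Z_{ij}\langle v_i(x_i),x_j\rangle$. Jensen's inequality, the change of variables $x\mapsto e^{-\phi Z}x$, and Hölder's inequality give

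$$
\mathbb E_Pe^{\pm6D_i^Z}\le\int_0^1\mathbb E_P\Big[e^{\pm6S}\prod_{j=1}^3e^{D_j^{-\phi Z}}\Big]d\phi\le\big(\mathbb E_Pe^{12|S|}\big)^{1/2}\mathcal A^{1/2}.
$$

Take the supremum and divide by $\mathcal A^{1/2}$. By Cauchy–Schwarz and (9) with $\lambda=168\rho$, we obtain $\mathcal A\le e^{C(\sqrt b\rho+b\rho^2)}$.

*Conclusion.* Let $M$ be the symmetric square root of the correlation matrix with off-diagonal entries $2\rho_{ij}$. We may write $w_i=((Mx)_i+N_i)/\sqrt2$, with all $x_i$ and $N_i$ independent and standard Gaussian. The $i$th row of $M$ is a unit vector within distance $4\rho$ of the $i$th coordinate vector. It is therefore the $i$th row of a plane rotation $e^{Z_i}$ through an angle of at most $7\rho$. Hence

$$
\mathbb E\prod_iF_i(w_i)=\mathbb E_{\gamma^{\otimes3}}\prod_iH_i((Mx)_i)=\mathbb E_P\exp\Big(\sum_iD_i^{Z_i}\Big).
$$

Hölder's inequality bounds this above by $\mathcal A^{1/2}$. The same bound holds with the sign of the exponent reversed. Since $\mathbb Ee^Y\,\mathbb Ee^{-Y}\ge1$, the expectation is also at least $\mathcal A^{-1/2}$. ∎

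**Lemma 5** (Overlap of two mixtures) *Let $\pi_0,\pi_1$ be laws on unit vectors, and let $F_u$ be $L$-regular densities depending measurably on $u$. For a standard Gaussian matrix $G$, put $X_y=\mathbb E_{u\sim\pi_y}F_u(Gu)$. Let $C_1=4C_0$ and*

$$
\ell=\sum_y\log\mathbb E_{\pi_y\otimes\pi_y}e^{C_1b\langle u,u'\rangle^2}.
$$

*Then $\mathbb E\min(X_0,X_1)\ge1-C\ell^{1/4}$. If $\ell\le cb$, then also $\mathbb E\min(X_0,X_1)\ge C^{-1}e^{-C\ell}$.*

**Proof** Put $\xi=\sqrt b\,|\langle u,u'\rangle|$. For independent $u,u'$, we have $\mathbb E\langle u,u'\rangle^{2p}=\langle\mathbb Eu^{\otimes2p},\mathbb Eu'^{\otimes2p}\rangle$. So Cauchy–Schwarz gives $\mathbb Ee^{C_1\xi^2}\le e^\ell$ under $\pi_0\otimes\pi_1$, as well as under each $\pi_y\otimes\pi_y$. In all these cases $\mathbb E\xi^2\le\ell/C_1$.

For the first claim we may assume $\ell\le1$. Since $\mathbb EX_y=1$, Lemma 4 and Cauchy–Schwarz give

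$$
\operatorname{Var}X_y\le\mathbb Ee^{C_0(\xi+\xi^2)}-1\le C\,\mathbb E\big[\xi e^{2C_0\xi^2}\big]\le C\sqrt\ell .
$$

Now use $\min(X_0,X_1)\ge1-|X_0-1|-|X_1-1|$.

For the second claim, Lemma 4 with three draws and the inequality $\xi\le1+\xi^2$ give $\mathbb EX_y^3\le3e^{C_0+\ell}$. Under $\pi_0\otimes\pi_1$, the event $\xi^2\le2\ell/C_1$ has probability at least $1/2$. If $\ell\le cb$, the lower bound of Lemma 4 applies on that event, so $\mathbb EX_0X_1\ge ce^{-C\ell}$. Finally, by Cauchy–Schwarz,

$$
(\mathbb EX_0X_1)^2\le\mathbb E\min(X_0,X_1)\cdot\mathbb E(X_0^3+X_1^3).\qquad∎
$$

**Lemma 6** (Posterior draws are nearly orthogonal) *Let $z$ be Gaussian, with a covariance of effective rank at least $r$ and with $\|\mathbb Ez\|^2\le h\operatorname{tr}\operatorname{Cov}z$, where $h\le1$. Put $u=z/\|z\|$. Given $z$, let $g$ have density $\varphi(\langle g,u\rangle)$ relative to $\gamma_n$, where $\varphi\le e^B$. If $u,u'$ are independent draws given $(\|z\|,g)$, then*

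$$
\mathbb Ee^{c_2r\langle u,u'\rangle^2}\le Ce^{C(rh^2+B^2/r)}
$$

*for absolute constants $c_2,C>0$.*

**Proof** Scale the trace to 1, and work in an eigenbasis of the covariance.

*Conditioning on the norm only.* Let $z,z'$ be independent draws given $\|z\|$. For each integer $p\ge0$,

$$
\mathbb E\langle z,z'\rangle^p=\mathbb E\big\|\mathbb E[z^{\otimes p}\mid\|z\|]\big\|^2 .
$$

This is nonnegative, and by Jensen's inequality it can only increase if we condition on $|z_1|,\dots,|z_n|$ instead. Therefore, for $\lambda\ge0$,

$$
\mathbb Ee^{\lambda|\langle z,z'\rangle|}\le2\prod_i\mathbb Ee^{\lambda z_iz_i''},
$$

where $z_i,z_i''$ are independent draws given $|z_i|$.

Let $z_i\sim\mathcal N(m,v)$ and $\lambda\le r/16$, so that $\lambda v\le1/16$. If $m^2\ge v$, the $i$th factor is at most $\mathbb Ee^{\lambda z_i^2}\le e^{C\lambda m^2}$. If $m^2<v$, the identity $\mathbb E[z_i\mid|z_i|]=|z_i|\tanh(m|z_i|/v)$ gives

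$$
\mathbb Ez_iz_i''\le m^2\,\mathbb Ez_i^4/v^2\le10m^2 .
$$

The factor is then at most

$$
1+10\lambda m^2+\tfrac12\lambda^2\,\mathbb E\big[z_i^4e^{\lambda z_i^2}\big]\le e^{C(\lambda m^2+\lambda^2v^2)}.
$$

Multiplying over $i$ gives $\mathbb Ee^{\lambda|\langle z,z'\rangle|}\le2e^{C(\lambda h+\lambda^2/r)}$.

Lemma 1(b) gives $\Pr\{\|z\|^2<1/2\}\le2e^{-cr}$. So $\rho=\langle z,z'\rangle/\|z\|^2$ satisfies $\Pr\{|\rho|>Ch+w\}\le Ce^{-crw^2}$ for $0\le w\le1$, and trivially for larger $w$. Hence, for some $c_3>0$,

$$
\mathbb Ee^{c_3r\rho^2}\le Ce^{Crh^2}. \tag{10}
$$

*Conditioning also on $g$.* Put $c_2=c_3/4$ and $W=e^{c_2r\rho^2}$. Take $g\sim\gamma_n$ independently of the pair above, and abbreviate $\varphi=\varphi(\langle g,u\rangle)$ and $\varphi'=\varphi(\langle g,u'\rangle)$. Let $\mathbb E'$ average over $u,u'$ with the norm and $g$ fixed, so that $\mathbb E'[\varphi\varphi']=(\mathbb E'\varphi)^2$. By Bayes' rule and Cauchy–Schwarz, the expectation in the lemma equals

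$$
\mathbb E\,\frac{\mathbb E'[\varphi\varphi'W]}{\mathbb E'\varphi}\le\mathbb E\big(\mathbb E'[\varphi\varphi'W^2]\big)^{1/2}\le\big(\mathbb E[\varphi\varphi'W^2]\big)^{1/2}.
$$

For standard normal variables $X,Y$ with correlation $\rho$, Gaussian hypercontractivity [20, Chapter 11] states that $\mathbb E\varphi(X)\varphi(Y)\le\|\varphi\|_{1+|\rho|}^2$. Since $\varphi$ is a density bounded by $e^B$, this is at most $e^{2B|\rho|}$. Apply this to the integral over $g$, use $2B|\rho|\le c_3r\rho^2/2+2B^2/(c_3r)$, and conclude by (10). ∎
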